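\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\bpp}{\mathrm{BPP}}

\title{Chamberlin--Courant and OWA Rules with Flat-Topped Scoring Functions:\\
Tight Approximability Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the utilitarian Chamberlin--Courant rule can be approximated when its scoring function and committee size are prescribed. For each scoring function on $m$ alternatives and each committee size $K$, we give an explicit number $\rho$ and a deterministic polynomial-time algorithm whose ratio is arbitrarily close to $\rho$. Unless $\np\subseteq\bpp$, no polynomial-time algorithm exceeds $\rho$ by a constant, provided that $m^{\Omega(1)}\le K=o(m)$ and the scoring function is flat-topped (any fixed number of top positions receive asymptotically equal scores). Both results hold for every OWA rule with a fixed number of positive, nonincreasing weights. For the same committee sizes and under the same assumption, we show that the optimal additive error for the $s$-Borda rule is $\kappa_s m/K$, with an explicit constant $\kappa_s=\Theta(s^{3/2})$. This proves a conjecture of Munagala, Shen, and Wang. Finally, under an almost-everywhere form of Gap-ETH, we determine which normal scoring functions, flat-topped or not, admit an approximation scheme for the Chamberlin--Courant rule.
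\end{abstract}

\section{Introduction}

We study the approximability of winner determination under the Chamberlin--Courant rule~\cite{cc}. There are $n$ agents, each of whom ranks $m$ alternatives, and we must elect a committee of $K$ alternatives. An agent whose favorite committee member is at position $i$ of her ranking has satisfaction $\alpha(i)$, where $\alpha$ is a scoring function. The rule maximizes the average satisfaction. Its OWA generalizations~\cite{sfl} let each agent draw satisfaction from her $s$ favorite members, with nonincreasing weights.

The quality of the known approximations depends strongly on $\alpha$. The ratio $1-1/e$ is always available~\cite{lb}. Skowron, Faliszewski, and Slinko~\cite{sfs} found that Borda scores allow much more, namely a polynomial-time approximation scheme (PTAS), and they proposed the study of other scoring functions. An election designer who picks $\alpha$ and $K$ thus faces a basic question: what is the best ratio that can be guaranteed for this choice, and which algorithm guarantees it?

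There are two natural ways to fill a seat. We can round a fractional optimum, which gives an agent a chance of about $1/K$ of obtaining a representative as good as her optimal one. We can also pick an alternative at random, which gives every agent a chance of $i/m$ of obtaining one of her top $i$ choices. If a fraction $\theta$ of the seats is filled in the first way and the rest in the second, and $\theta$ is chosen optimally, the resulting ratio is
\begin{equation}\label{eq:cc}
\rho=\max_{0\le\theta\le1}\ \sum_{i=1}^{m-1}\frac{\alpha(i)-\alpha(i+1)}{\alpha(1)}
\Bigl(1-e^{-\theta-(1-\theta)iK/m}\Bigr).
\end{equation}
Our main result is that, for flat-topped scoring functions and polynomially large committees, efficient algorithms can do no better unless $\np\subseteq\bpp$.

\subsection{Our Results}

We call a committee size $K=K(m)$ \emph{admissible} if it is efficiently computable and $m^{\Omega(1)}\le K=o(m)$. We obtain the following results.
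\begin{enumerate}
\item For every scoring function, every committee size, and every fixed vector of $s$ nonincreasing OWA weights, we define a number $\rho$ that generalizes~\eqref{eq:cc}. One deterministic algorithm achieves ratios arbitrarily close to $\rho$ in all these cases (Theorem~\ref{thm:alg}).

\item If the scoring function is flat-topped and $K$ is admissible, then $\rho$ cannot be exceeded by any constant unless $\np\subseteq\bpp$ (Theorem~\ref{thm:hard}). Table~\ref{tab:examples} lists some of the resulting thresholds.

\item The $s$-Borda rule minimizes the average sum of the positions of an agent's $s$ favorite members. Our algorithm achieves cost $\OPT+\kappa_s m/K$, up to an arbitrarily small error, where $\kappa_s=\Theta(s^{3/2})$ (Theorem~\ref{thm:borda-alg}). For fixed $s$ and admissible $K$, the constant $\kappa_s$ cannot be lowered unless $\np\subseteq\bpp$, even if $\OPT$ is multiplied by an arbitrary constant (Theorem~\ref{thm:borda-hard}).

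\item Let $K$ be part of the input, and let the scoring function be normal in the sense of~\cite{sfs}. The Chamberlin--Courant rule has a PTAS if the scores are \emph{slow} (as for Borda) or \emph{steep} (consecutive scores have a ratio tending to infinity). Under an almost-everywhere form of Gap-ETH, it has no PTAS in any other case (Theorems~\ref{thm:noptas} and~\ref{thm:ptas}).
\end{enumerate}
The second result needs some condition on the top scores. For example, Plurality scores make the problem easy, although~\eqref{eq:cc} then tends to $1-1/e$.

\subsection{Related Work}

The closest work is that of Munagala, Shen, and Wang~\cite{msw}. For Borda scores they showed that the average position $(m+1)/(K+1)$ of a random committee is essentially the best efficient guarantee. For $s$-Borda they obtained cost $3\,\OPT+O(s^{3/2}\log s)\cdot m/K$ and conjectured a lower bound of $\Omega(s^{3/2})\cdot m/K$. They also asked for the approximation ratios of general committee scoring rules. We use two of their ideas: mixing a rounded fractional solution with random alternatives, and placing a hard coverage instance among dummy alternatives.

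Skowron and Faliszewski~\cite{sf} obtained the ratio $1-e^{-\max(1,tK/m)}$ for $t$-approval scores, which is a special case of~\eqref{eq:cc}. Skowron, Faliszewski, and Lang~\cite{sfl} gave a $(1-1/e)$-approximation for nonincreasing OWA weights, and better algorithms when agents value many alternatives highly. The slow case of our Theorem~\ref{thm:ptas} follows the same principle.

\begin{description}
\item[Coverage Problems.] Feige~\cite{feige} proved that $1-1/e$ is optimal for maximum coverage. Dudycz et al.~\cite{dmms} and Barman, Fawzi, and Ferm\'e~\cite{bff} showed that the optimal ratios for concave coverage are given by Poisson expectations. Their ratio corresponds to $\theta=1$ in our formula, and our Lemma~\ref{lem:test} is a version of their soundness arguments.

\item[Concave Relaxations.] Our algorithm maximizes the expected value of Poisson rounding, an idea of Dughmi, Roughgarden, and Yan~\cite{dry}, and then applies pipage rounding~\cite{as}.
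\end{description}

An election consists of $m-1$ nested coverage problems, one for each position, and a single committee has to serve all of them. Our contribution is to identify the optimal trade-off among these problems. We give one reduction that limits all of them simultaneously through a common parameter $\theta$, and a minimax argument that matches it to the algorithm.

\section{Preliminaries}

We define the rules, then the threshold $\rho$, and then our complexity assumptions. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$.\medskip

\noindent\textbf{Preferences and Scoring Functions.}\quad
Each agent $v$ ranks all $m$ alternatives, and $T_i(v)$ is the set of her top $i$ choices. A \emph{scoring function} is a nonincreasing $\alpha\colon[m]\to\mathbb Q$ with $\alpha(1)>\alpha(m)=0$. We put $\Delta_i=\alpha(i)-\alpha(i+1)$. Sums over $i$ range over $[m-1]$ unless stated otherwise.

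We consider families $(\alpha^m)$ of scoring functions, computable in time polynomial in $m$, and usually omit the superscript. A family is \emph{flat-topped} if $\alpha^m(D)/\alpha^m(1)\to1$ for every fixed $D$. Following~\cite{sfs}, it is \emph{normal} if $\alpha^m(i)=f(m-i)$ for a strictly increasing, integer-valued $f$ with $f(0)=0$.

\begin{definition}
A normal family is \emph{steep} if $f(t+1)/f(t)\to\infty$. It is \emph{slow} if for each $\epsilon>0$ there is $\eta\in(0,1)$ such that $f(\lfloor(1-\eta)t\rfloor)\ge(1-\epsilon)f(t)$ for all large $t$.
\end{definition}

\noindent\textbf{Committees.}\quad
Fix rational weights $1=w_1\ge\dots\ge w_s>0$, and let $K\ge s$. If an agent's $s$ favorite members of a committee $W$ are at positions $p_1<\dots<p_s$, her satisfaction is $\sum_jw_j\alpha(p_j)$. The Chamberlin--Courant rule is the case $s=1$. The function $\psi(\ell)=w_1+\dots+w_{\min(\ell,s)}$ is concave and nondecreasing, with values in $[0,s]$. The average satisfaction equals
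\begin{equation}\label{eq:sat}
\sat(W)=\frac1n\sum_v\sum_i\Delta_i\,\psi\bigl(|W\cap T_i(v)|\bigr).
\end{equation}
For the \emph{$s$-Borda} rule, $\alpha(i)=m-i$ and all weights are $1$. Its dissatisfaction-based objective is the average of $p_1+\dots+p_s$, that is,
\begin{equation}\label{eq:cost}
\cost(W)=sm-\sat(W)=s+\frac1n\sum_v\sum_i\bigl(s-|W\cap T_i(v)|\bigr)_+ .
\end{equation}
We write $\OPT$ for the optimum of the objective under discussion.\medskip

\noindent\textbf{The Threshold.}\quad
Let $\Poi(x)$ be a Poisson variable with mean $x$. For a bounded function $\chi$ on the nonnegative integers, the derivative of $\E\chi(\Poi(x))$ is $\E[\chi(\Poi(x)+1)-\chi(\Poi(x))]$. Hence $\E\chi(\Poi(x))$ is concave in $x$ whenever $\chi$ is concave. In particular,
\[
\Psi(x)=\E\psi(\Poi(x))
\]
is concave, nondecreasing, and $1$-Lipschitz, with $\Psi(0)=0$ and $\Psi(x)\to\psi(s)$ as $x\to\infty$.

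A \emph{pattern} is a nondecreasing function $L\colon[m-1]\to[s]$. It describes how many committee members an agent has among her top $i$ choices. The \emph{steps} of $L$ are position $1$ and all positions $p$ with $L(p)>L(p-1)$.

\begin{definition}
Put $y_i=iK/m$. For a pattern $L$ and $\theta\in[0,1]$, let
\[
U(L)=\sum_i\Delta_i\,\psi(L(i)),\qquad
V_\theta(L)=\sum_i\Delta_i\,\Psi\bigl(\theta L(i)+(1-\theta)y_i\bigr).
\]
The \emph{threshold} is $\displaystyle\rho=\rho(\alpha,w,K)=\max_{\theta\in[0,1]}\ \min_L\ V_\theta(L)/U(L)$.
\end{definition}

The pattern $L\equiv s$ shows that $\rho\le1$. For $s=1$ there is only one pattern, and we recover~\eqref{eq:cc}. The next lemma lets us choose the worst pattern one position at a time. Let
\[
\phi_\theta(\ell,y)=\Psi(\theta\ell+(1-\theta)y)-\rho\,\psi(\ell),
\]
and let $\ell_\theta(y)$ be the largest minimizer of $\phi_\theta(\cdot,y)$ over $\{0,\dots,s\}$.

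\begin{lemma}\label{lem:pointwise}
For each $\theta$, the function $\ell_\theta$ is positive and nondecreasing on $[0,\infty)$. Moreover,
\[
\max_{\theta\in[0,1]}\ \sum_i\Delta_i\min_{0\le\ell\le s}\phi_\theta(\ell,y_i)=0 .
\]
\end{lemma}
\begin{proof}
Let $\ell_0\in[s]$ minimize $\Psi(\ell)/\psi(\ell)$. The choice $\theta=1$ shows that $\rho\ge\Psi(\ell_0)/\psi(\ell_0)$. Since $\Psi$ is subadditive and nondecreasing,
\[
\phi_\theta(\ell_0,y)\le\phi_\theta(0,y)+\Psi(\ell_0)-\rho\psi(\ell_0)\le\phi_\theta(0,y).
\]
Thus $\ell_\theta(y)\ge1$. For $\ell'>\ell$, concavity of $\Psi$ makes $\phi_\theta(\ell',y)-\phi_\theta(\ell,y)$ nonincreasing in $y$, so $\ell_\theta$ is nondecreasing. It follows that $i\mapsto\ell_\theta(y_i)$ is a pattern, and the sum in the statement equals $\min_L(V_\theta(L)-\rho U(L))$. By the definition of $\rho$, this is nonpositive for every $\theta$ and zero for an optimal one.
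\end{proof}

For $s$-Borda, put $Q(x)=s-\Psi(x)=\E(s-\Poi(x))_+$ and
\[
\kappa_s=\inf_{0\le\theta<1}\int_0^\infty Q\bigl(\theta s+(1-\theta)y\bigr)\,dy .
\]

\begin{lemma}\label{lem:kappa}
It holds that $s^{3/2}/(2e)\le\kappa_s\le2s^{3/2}$.
\end{lemma}
\begin{proof}
Let $a(x)=(s-x)_+(s-x+1)/2$. For integers $x$ we have $a(x)-a(x+1)=(s-x)_+$, so the derivative of $\E a(\Poi(x))$ is $-Q(x)$. Therefore
\[
\kappa_s=\inf_{0\le\theta<1}\frac{\E a(X)}{1-\theta},\qquad X\sim\Poi(\theta s).
\]
For $\theta=1-1/\sqrt s$ we get $\E a(X)\le\E(s-X)^2\le2s$, which gives the upper bound. For any $\theta$, we have both $Q(\theta s)\ge(1-\theta)s$ and
\[
Q(\theta s)\ge Q(s)=s\Pr[\Poi(s)=s]\ge\sqrt s/e,
\]
where the last step uses $s!\le e\sqrt s\,(s/e)^s$. By Jensen's inequality, $\E a(X)\ge Q(\theta s)^2/2\ge(1-\theta)s^{3/2}/(2e)$.
\end{proof}

For example, $\kappa_1=1$ and $\kappa_2\approx2.82$.\medskip

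\noindent\textbf{Computational Issues.}\quad
A committee size $K(m)$ is \emph{admissible} if it is computable in time polynomial in $m$, $K(m)/m\to0$, and $K(m)\ge m^\delta$ for some $\delta>0$ and all large $m$. A randomized algorithm must meet its guarantee with probability at least $2/3$.

An instance of \textsc{Label-Cover} is a bipartite graph whose left vertices all have the same positive degree, together with a map $\pi_e\colon\Sigma\to\Sigma'$ for each edge $e$. A labeling gives each left vertex a label from $\Sigma$ and each right vertex a label from $\Sigma'$. It satisfies $e=(a,b)$ if $\pi_e$ maps the label of $a$ to that of $b$. We use the following standard theorem~\cite{almss,raz,feige}: for each $\xi>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is $\np$-hard to distinguish \emph{yes}-instances, where some labeling satisfies all edges, from \emph{no}-instances, where none satisfies more than a $\xi$ fraction.

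Only Theorem~\ref{thm:noptas} uses the next hypothesis.

\begin{definition}
\emph{Almost-everywhere Gap-ETH} asserts that there are $\beta,c_0\in(0,1)$ with the following property. Given a cubic graph on $N$ vertices and an integer $k$, consider the task of distinguishing graphs with a vertex cover of size $k$ from graphs in which every $k$ vertices leave at least $\beta N$ edges uncovered. Every algorithm running in time $O(2^{c_0N})$ errs on some instance for all but finitely many even $N$.
\end{definition}

Gap-ETH~\cite{dinur,mr} is usually stated for \textsc{3-Sat}, from which gap vertex cover on cubic graphs is obtained by standard linear-size reductions (see~\cite{ak}). We need failure at almost all sizes because a scoring family may be hard only for very sparse values of $m$.

\section{Hardness of Approximation}

We first build elections without reference to any scoring function. We then use them to prove the two tight lower bounds. The section ends with the result on approximation schemes.

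Fix an integer $h\ge2$, put $\epsilon=1/h$, and take a \textsc{Label-Cover} instance with $\xi=h^{-7}$ and $k$ left vertices. A \emph{label alternative} is a pair $(a,\sigma)$ of a left vertex and a label. A random \emph{test} consists of:
\begin{itemize}
\item[(a)] a right vertex $b$, drawn with probability proportional to its degree;
\item[(b)] $h$ independent, uniformly random edges $e_j=(a_j,b)$ at $b$;
\item[(c)] a uniformly random function $g\colon\Sigma'\to[h]$.
\end{itemize}
The pair $(a,\sigma)$ \emph{passes} the test if $a=a_j$ and $g(\pi_{e_j}(\sigma))=j$ for some $j$. Each $a_j$ is uniform over the left vertices, and at most $d=h|\Sigma|$ pairs pass. In a \emph{yes}-instance, one of the $k$ pairs of a satisfying labeling passes every test: take $j$ to be the value of $g$ at the label of $b$.

\begin{lemma}\label{lem:test}
In a no-instance, let $F$ be a set of at most $2k$ label alternatives, and let $X$ be the number of its members that pass a random test. For every concave nondecreasing $\chi$ with values in $[0,s]$,
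\[
\E\chi(X)\le\E\chi(\Poi(|F|/k))+5s\epsilon .
\]
\end{lemma}
\begin{proof}
Let $F_a=\{\sigma:(a,\sigma)\in F\}$ and $M=\sum_j|F_{a_j}|$. Then $\E M=h|F|/k\le2h$. Call the chosen edges \emph{good} if each $F_{a_j}$ has at most $h^2$ elements and the $h$ sets $\pi_{e_j}(F_{a_j})$ are pairwise disjoint.

By Markov's inequality, the first condition fails with probability at most $2\epsilon$. For the second, label each left vertex $a$ with a random element of $F_a$, or arbitrarily if $F_a$ is empty. Label each right vertex with the projection along a random incident edge. The expected fraction of satisfied edges is at most $\xi$. It equals the probability that two independent edges at $b$ project to the same label. Hence, for fixed $j\ne j'$, the probability that $F_{a_j}$ and $F_{a_{j'}}$ have at most $h^2$ elements each and have intersecting projections is at most $h^4\xi$. Summing over pairs gives at most $h^6\xi=\epsilon$. So the edges are good with probability at least $1-3\epsilon$.

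Condition on good edges. Then $X\le\sum_z\mu_zI_z$, where $z$ ranges over the projected labels, $\mu_z$ is the multiplicity of $z$, $\sum_z\mu_z=M$, and the $I_z$ are independent Bernoulli variables with mean $1/h$. A sum of $\mu_z$ independent copies of $I_z$ is an average of independent copies of $\mu_zI_z$. By concavity, $\E\chi(X)\le\E\chi(\mathrm{Bin}(M,1/h))$. This binomial distribution is within total variation distance $M/h^2$ of $\Poi(M/h)$.

Removing the conditioning, we get
\[
\E\chi(X)\le\E\chi(\Poi(M/h))+3s\epsilon+s\E M/h^2 .
\]
The last term is at most $2s\epsilon$, and Jensen's inequality completes the proof.
\end{proof}

Let $D=sd$ and $\Theta=\{0,\epsilon,\dots,1-\epsilon\}$. The point of the next lemma is that one value of $\theta$ bounds a committee's performance at all positions and for all groups of agents.

\begin{lemma}\label{lem:reduction}
Fix $\epsilon$ as above, an admissible $K$, and a positive integer $J$. Given a sufficiently large \textsc{Label-Cover} instance, we can compute a number $m$, at least its size and polynomial in it, with the following property. From any patterns $L_1,\dots,L_J$ whose steps are at most $m-D$, we can build in randomized polynomial time an election with $m$ alternatives and $J$ equal-size groups of agents $N_1,\dots,N_J$ such that:
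\begin{enumerate}
\item For a yes-instance, some size-$K$ committee $W$ satisfies $|W\cap T_i(v)|\ge L_r(i)$ for all $r$, all $v\in N_r$, and all $i$ outside the intervals $[p,p+D-1]$, where $p$ is a step of $L_r$.
\item For a no-instance, with probability at least $0.9$, for every size-$K$ committee $W$ there is $\theta\in\Theta$ such that, for all $r$ and $i$,
\[
\frac1{|N_r|}\sum_{v\in N_r}\psi\bigl(|W\cap T_i(v)|\bigr)
\le\Psi\bigl(\theta L_r(i)+(1-\theta)y_i\bigr)+8s^2\epsilon .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose the instance has $k_0$ left vertices. Choose $m$ so that $K=K(m)\ge k_0^2$, and replace the instance by $\lfloor K/k_0\rfloor$ disjoint copies. This preserves the answer, and the number $k\le K$ of left vertices now satisfies $k/K\to1$. Our alternatives are the $k|\Sigma|=o(m)$ label alternatives and $m'=m-k|\Sigma|$ dummies.

Each group has $m^2$ independently generated agents. An agent of $N_r$ draws $s$ independent tests, conditioned on no left vertex occurring in two of them. The excluded event has probability at most $(sh)^2/k=o(1)$. For each $j\le L_r(m-1)$, let $p_j$ be the first position with $L_r(p_j)\ge j$. The agent places the alternatives that pass her $j$th test in the window
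\[
[\,p_j+(j-1)d,\ p_j+jd-1\,].
\]
These windows are disjoint, and the $j$th lies within $[p_j,p_j+D-1]$. The other label alternatives take the lowest free positions, all beyond $m/2$. The dummies fill the remaining positions in uniformly random order.

For a \emph{yes}-instance, extend the $k$ pairs of a satisfying labeling to a committee. It has a member in every window, which proves the first claim.

For a \emph{no}-instance, fix $W$ and let $F$ be its set of label alternatives. Put $\theta_0=|F|/K$, and let $\theta$ be the largest member of $\Theta$ not exceeding $\theta_0$. Choose a constant $Y$ with $\Psi(\epsilon Y)\ge\psi(s)-\epsilon$. Since $1-\theta\ge\epsilon$, the required inequality always holds when $y_i\ge Y$.

So let $y_i<Y$, which implies $i=o(m)$. For a random agent of $N_r$,
\[
|W\cap T_i(v)|\le X_1+\dots+X_{L_r(i)}+H,
\]
where $X_j$ counts the members of $F$ that pass test $j$, and $H$ counts the elected dummies in $T_i(v)$. Fix the tests and reveal the positions of the $(1-\theta_0)K$ elected dummies one by one. Each lands in the top $i$ with conditional probability at most $q=i/(m'-K)$. Hence $H$ is stochastically dominated by a Poisson variable with mean
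\[
z=-(1-\theta_0)K\ln(1-q)\le(1-\theta)y_i+o(1).
\]
Dropping the conditioning on the tests changes expectations by $o(1)$ and makes the $X_j$ independent. We apply Lemma~\ref{lem:test} to each $X_j$ in turn, taking $\chi(x)$ to be the expected value of $\psi$ at $x$ plus the other summands. As $|F|/k\le\theta+\epsilon+o(1)$, we obtain, for large $m$,
\begin{align*}
\E\psi\bigl(|W\cap T_i(v)|\bigr)
&\le\Psi\bigl(L_r(i)|F|/k+z\bigr)+5s^2\epsilon+o(1)\\
&\le\Psi\bigl(\theta L_r(i)+(1-\theta)y_i\bigr)+7s^2\epsilon .
\end{align*}
All $o(1)$ terms are uniform in $W$, $r$, and $i$. By Hoeffding's inequality, the group average exceeds its expectation by $\epsilon$ with probability at most $\exp(-2m^2\epsilon^2/s^2)$. A union bound over at most $2^mJm$ triples $(W,r,i)$ proves the second claim.
\end{proof}

We now prove our main lower bound. The worst pattern depends on $\theta$, which the committee selects, so we need a mixture of patterns that is bad for every $\theta$. We must also keep the windows away from positions where $\alpha$ drops sharply.

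\begin{theorem}\label{thm:hard}
Fix the weights $w$, a flat-topped family $(\alpha^m)$, an admissible $K$, and $\gamma\in(0,1)$. Unless $\np\subseteq\bpp$, no randomized polynomial-time algorithm finds, for all large $m$ and all elections with $m$ alternatives, a committee of size $K(m)$ with
\[
\sat(W)\ge\bigl(\rho(\alpha^m,w,K(m))+\gamma\bigr)\,\OPT .
\]
\end{theorem}
\begin{proof}
Take $\epsilon=1/h\le\gamma/(30s^2)$, and let $m$ be as in Lemma~\ref{lem:reduction}. Scale $\alpha$ so that $\sum_i\Delta_i=\alpha(1)=1$. Every pattern then has $U(L)\ge1$.

We first choose where steps may occur. Let $P=hD$. For $\tau\in\{1,1+D,\dots,1+(h-1)D\}$, the $h$ sets $\bigcup_{j\ge0}[\tau+jP,\tau+jP+D-1]$ are disjoint. Pick $\tau$ so that the numbers $\Delta_i$ sum to at most $\epsilon$ over its set. The \emph{grid} consists of position $1$ and all positions $\tau+jP\le m-D$. Let $Z$ be the union of the intervals $[p,p+D-1]$ over grid points $p$. Since the family is flat-topped, for large $m$ we have
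\begin{equation}\label{eq:zone}
\sum_{i\in Z}\Delta_i\le\epsilon+\alpha(1)-\alpha(D+1)\le2\epsilon .
\end{equation}
A \emph{grid pattern} is one whose steps are all grid points.

Next we choose the patterns. Let $p(i)$ be the last grid point not exceeding $i$, so that $i-p(i)\le P+D$. By Lemma~\ref{lem:pointwise}, $L^\theta(i)=\ell_\theta(y_{p(i)})$ is a grid pattern for every $\theta\in[0,1]$. The function $\phi_\theta(\ell,\cdot)$ is nondecreasing and $1$-Lipschitz, so
\[
\phi_\theta(L^\theta(i),y_i)\le\min_\ell\phi_\theta(\ell,y_i)+(P+D)K/m .
\]
Multiply by $\Delta_i$, sum, and use Lemma~\ref{lem:pointwise} again. For large $m$ this gives $V_\theta(L^\theta)-\rho U(L^\theta)\le\epsilon$.

For a distribution $\mu$ on grid patterns, $\E_{L\sim\mu}[V_\theta(L)-\rho U(L)]$ is linear in $\mu$, and continuous and concave in $\theta$. By the minimax theorem, a single $\mu$ makes it at most $\epsilon$ for all $\theta$. The quantity in brackets lies in $[-s,s]$. Sampling from $\mu$ and applying Hoeffding's inequality for each $\theta\in\Theta$, we find that there is a list of $J=J(s,\epsilon)$ grid patterns whose averages $\bar V_\theta$ and $\bar U$ satisfy $\bar V_\theta\le(\rho+2\epsilon)\bar U$ for all $\theta\in\Theta$. There are at most $m^{sJ}$ lists. Evaluating each to sufficient constant precision, we find in polynomial time one with
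\[
V^*:=\max_{\theta\in\Theta}\bar V_\theta\le(\rho+3\epsilon)\bar U .
\]

Apply Lemma~\ref{lem:reduction} to this list. For a \emph{no}-instance, with probability at least $0.9$, equation~\eqref{eq:sat} gives $\sat(W)\le V^*+8s^2\epsilon$ for all $W$. For a \emph{yes}-instance, \eqref{eq:zone} gives $\OPT\ge\bar U-2s\epsilon$. With probability at least $2/3$, the assumed algorithm then returns satisfaction at least
\[
(\rho+\gamma)(\bar U-2s\epsilon)\ge V^*+\gamma-3\epsilon-4s\epsilon\ge V^*+8s^2\epsilon+\gamma/2 .
\]
We can thus distinguish the two cases, and $\np\subseteq\bpp$.
\end{proof}

For Borda scores $\rho$ tends to $1$, so the finer question concerns dissatisfaction. The same elections answer it.

\begin{theorem}\label{thm:borda-hard}
Fix $s$, an admissible $K$, and constants $C,\gamma>0$. Unless $\np\subseteq\bpp$, no randomized polynomial-time algorithm for $s$-Borda guarantees, for all large $m$,
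\[
\cost(W)\le C\cdot\OPT+(\kappa_s-\gamma)\,m/K .
\]
\end{theorem}
\begin{proof}
Let $I_Y(\theta)=\int_0^YQ(\theta s+(1-\theta)y)\,dy$. These functions are continuous on $[0,1]$. As $Y$ grows, they increase to a limit that is at least $\kappa_s$ (and is infinite at $\theta=1$). By compactness, some constant $Y$ satisfies $I_Y(\theta)>\kappa_s-\gamma/4$ for all $\theta$. Choose $\epsilon$ with $8s^2\epsilon Y\le\gamma/4$, and apply Lemma~\ref{lem:reduction} to the single pattern $L\equiv s$.

For a \emph{yes}-instance, $\OPT\le s(D+1)$. For a \emph{no}-instance, keep only the terms $i\le Ym/K$ in~\eqref{eq:cost}. Since $Q$ is decreasing and at most $s$, with probability at least $0.9$ every committee satisfies, for some $\theta$,
\begin{align*}
\cost(W)&\ge s+\sum_{i\le Ym/K}\Bigl(Q\bigl(\theta s+(1-\theta)y_i\bigr)-8s^2\epsilon\Bigr)\\
&\ge\frac mK\bigl(I_Y(\theta)-8s^2\epsilon Y\bigr)\ge(\kappa_s-\gamma/2)\frac mK .
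\end{align*}
As $D$ is constant and $m/K\to\infty$, the algorithm would distinguish the two cases.
\end{proof}

Together with Lemma~\ref{lem:kappa}, this gives the $\Omega(s^{3/2})$ bound conjectured in~\cite{msw}.

Our last lower bound does not assume a flat top. Here $K$ is part of the input.

\begin{theorem}\label{thm:noptas}
Assume almost-everywhere Gap-ETH. If a normal family is neither slow nor steep, then its Chamberlin--Courant rule has no PTAS.
\end{theorem}
\begin{proof}
There are constants $C\ge2$ and $c\in(0,1/2]$ such that $f(t+1)\le Cf(t)$ for infinitely many $t$ and, for each $\eta\in(0,1)$, $f(\lfloor(1-\eta)t\rfloor)\le(1-c)f(t)$ for infinitely many $t$. These inequalities also hold together infinitely often. Indeed, given $t$ satisfying the second, let $t'\ge t$ be the least number satisfying the first. If $t'>t$, then $f(t'-1)<f(t')/2$, so $t'$ satisfies the second too. Putting $m=t'+2$, for each small $\eta$ we obtain infinitely many $m$ with
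\begin{equation}\label{eq:bad}
\alpha^m(1)\le C\alpha^m(2),\qquad\alpha^m(\lceil2\eta m\rceil)\le(1-c)\alpha^m(2).
\end{equation}

We will embed coverage instances with fewer than $\sqrt m-1$ sets into elections with $m$ alternatives. The sets are alternatives, and the other alternatives are dummies. Each element yields one agent for every cyclic shift of the dummies. She ranks the sets containing her element at prescribed top positions and the other sets last. She fills the free positions with the dummies in her shifted order. For $q\le m/2$, at most a $2Kq/m$ fraction of the agents rank an elected dummy before position $q$. Any other agent whose element is uncovered has satisfaction at most $\alpha(q)$.

Put $c'=c\beta/32$. Suppose there is a PTAS, and fix its error below $\beta c'/(2C)$. Our elections will have at most $m^2$ agents, so it runs in time $m^a$ for a constant $a\ge1$. Choose an integer $K_0$ sufficiently large relative to $a/c_0$, and put $\eta=c'/(5K_0C)$. One of the following two cases holds for infinitely many $m$ satisfying~\eqref{eq:bad}. In each, we are given a cubic graph on $N$ vertices and an integer $k$.\medskip

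\noindent\emph{Case 1: $\alpha(\lceil\sqrt m\rceil)\le(1-c')\alpha(2)$.}
Let $N$ be the largest even number not exceeding $m^{1/4}$, and let $K=k$. The sets are the vertices. Each edge gives two elements, which put its endpoints at positions $1$ and $2$ in the two possible orders. Every vertex is ranked first by a $1/N$ fraction of the agents. A vertex cover of size $k$ therefore has satisfaction $S=\Delta_1k/N+\alpha(2)\le C\alpha(2)$. In a \emph{no}-instance, every committee has satisfaction at most
\[
S-\tfrac23\beta c'\alpha(2)+\frac{2k\lceil\sqrt m\rceil}{m}\,\alpha(1)\le\Bigl(1-\frac{\beta c'}{2C}\Bigr)S
\]
for large $m$. The PTAS distinguishes the two.\medskip

\noindent\emph{Case 2: $\alpha(\lceil\sqrt m\rceil)>(1-c')\alpha(2)$.}
Let $K=K_0$, and let $N$ be the largest even number not exceeding $(K/3)\log_2m$. Split the vertices into $K$ parts of size at most $\lceil N/K\rceil$. Try every way of writing $k=k_1+\dots+k_K$ with $k_r$ between $0$ and the size of part $r$.

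The elements are the edges and $3\lceil N/K\rceil$ \emph{guards} for each part, at most $8N$ in total. For each $k_r$-element subset of part $r$, create a set containing the guards of this part and the edges that meet the subset. There are at most $2Km^{1/3}$ sets. Agents rank the sets containing their element from position $2$ onward, so position $1$ holds a dummy.

If there is a vertex cover of size $k$, then the right choice of the $k_r$ gives satisfaction at least $(1-c')\alpha(2)$. In a \emph{no}-instance, suppose a committee has no set from exactly $u$ parts. Keeping one elected set from each other part leaves at least $\beta N$ edges uncovered. There are at most $u$ further elected sets. They cover at most $3u\lceil N/K\rceil$ additional edges, and this many guards remain uncovered. So at least a $\beta/8$ fraction of the elements is uncovered. By~\eqref{eq:bad}, the satisfaction is at most
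\[
(1-c\beta/8+5K\eta C)\,\alpha(2)=(1-3c')\,\alpha(2).
\]
Again the PTAS distinguishes the two.\medskip

Given $N$, we search for a suitable $m$ up to $(N+2)^4$ in Case~1, and up to $2^{3(N+2)/K_0}$ in Case~2. The total time is polynomial in Case~1 and $N^{O(K_0)}2^{O(aN/K_0)}=O(2^{c_0N})$ in Case~2. This solves the gap problem for infinitely many $N$, a contradiction.
\end{proof}

For the exponential Borda scores $f(t)=2^t-1$, Case~1 applies to every large $m$. Since the gap problem is $\np$-hard for some $\beta>0$~\cite{ak}, the assumption $\mathrm P\ne\np$ suffices for them.

\section{Algorithms for the Utilitarian Case}

We now match the lower bounds. The results of Sections~\ref{sec:pr} and~\ref{sec:borda} need neither a flat top nor an admissible committee size.

\subsection{Algorithm PR (CC, OWA)}\label{sec:pr}

Let $\mathcal X=\{x\in[0,1]^m:\sum_ax_a=K\}$, and write $x(T)=\sum_{a\in T}x_a$. Define
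\[
G(x)=\frac1n\sum_v\sum_i\Delta_i\,\Psi\bigl(x(T_i(v))\bigr).
\]
Let $R(x)$ be the expectation of the right-hand side of~\eqref{eq:sat} when each alternative $a$ joins $W$ independently with probability $x_a$. Given an accuracy $\eta\in(0,1)$, Algorithm~PR (Poisson relaxation) has two steps.
\begin{enumerate}
\item Find $x\in\mathcal X$ that maximizes $G$ up to an additive error of $\eta\,\alpha(1)/m$.
\item While $x$ has two fractional coordinates, vary them with their sum fixed, and move to the endpoint of this segment of $\mathcal X$ with the larger value of $R$. When $x$ is integral, return its support.
\end{enumerate}

\begin{lemma}\label{lem:pr}
Algorithm~PR can be run deterministically in time polynomial in the input size and $1/\eta$. It returns a size-$K$ committee with $\sat(W)\ge\max_{\mathcal X}G-\eta\,\alpha(1)/m$.
\end{lemma}
\begin{proof}
On $[0,K]$, approximate $\Psi$ to within $\eta/(2m)$ by the minimum of polynomially many affine functions with rational coefficients, such as rounded tangents. Step~1 then becomes a linear program.

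Every concave $\chi$ satisfies $\chi(j)\le\chi(0)+j(\chi(1)-\chi(0))$ on the nonnegative integers, with equality at $0$ and $1$. So replacing a Bernoulli variable by a Poisson variable with the same mean cannot increase the expectation of $\chi$. Doing this for one alternative at a time shows that $R(x)\ge G(x)$.

We can evaluate $R$ by dynamic programming. It is multilinear, and its mixed second derivatives are nonpositive because $\psi$ is concave. Hence it is convex on each segment in Step~2 and never decreases. Each move makes another coordinate integral. A single fractional coordinate cannot remain, because the sum is $K$.
\end{proof}

\begin{theorem}\label{thm:alg}
For every $\alpha$, $w$, and $K\ge s$, Algorithm~PR returns a committee with $\sat(W)\ge(\rho(\alpha,w,K)-\eta)\,\OPT$.
\end{theorem}
\begin{proof}
Let $O$ be an optimal committee, and put $\ell_{v,i}=\min(s,|O\cap T_i(v)|)$. Define $x^\theta\in\mathcal X$ by $x^\theta_a=\theta\cdot\mathbf 1[a\in O]+(1-\theta)K/m$. Then
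\begin{equation}\label{eq:mix}
x^\theta(T_i(v))\ge\theta\ell_{v,i}+(1-\theta)y_i .
\end{equation}
For a value of $\theta$ attaining the maximum in Lemma~\ref{lem:pointwise},
\[
G(x^\theta)-\rho\,\OPT\ge\frac1n\sum_v\sum_i\Delta_i\,\phi_\theta(\ell_{v,i},y_i)
\ge\sum_i\Delta_i\min_\ell\phi_\theta(\ell,y_i)=0 .
\]
Some alternative is ranked first by at least $n/m$ agents, so $\OPT\ge\alpha(1)/m$. The claim now follows from Lemma~\ref{lem:pr}.
\end{proof}

\subsection{Dissatisfaction ($s$-Borda)}\label{sec:borda}

\begin{theorem}\label{thm:borda-alg}
For $s$-Borda and every $K\ge s$, Algorithm~PR returns a committee with $\cost(W)\le\OPT+\kappa_s\,m/K+\eta$.
\end{theorem}
\begin{proof}
Use the notation of the previous proof, with any $\theta<1$. Since $Q$ is decreasing and $1$-Lipschitz, \eqref{eq:mix} gives
\[
Q\bigl(x^\theta(T_i(v))\bigr)\le Q\bigl(\theta s+(1-\theta)y_i\bigr)+(s-\ell_{v,i}).
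\]
We sum over positions and average over agents. By~\eqref{eq:cost} and Lemma~\ref{lem:pr},
\begin{align*}
\cost(W)-\eta\le sm-G(x^\theta)&\le\OPT+\sum_iQ\bigl(\theta s+(1-\theta)y_i\bigr)\\
&\le\OPT+\frac mK\int_0^\infty Q\bigl(\theta s+(1-\theta)y\bigr)\,dy .
\end{align*}
Taking the infimum over $\theta$ completes the proof.
\end{proof}

\subsection{Approximation Schemes (CC)}

\begin{theorem}\label{thm:ptas}
If a normal family is slow or steep, then its Chamberlin--Courant rule has a PTAS.
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,1)$. Exhaustive search handles bounded $K$, so we may assume that $K$, and hence $m$, is large.

If the family is slow, there is a constant $\zeta>0$ such that $\alpha(q)\ge(1-\epsilon)\alpha(1)$ for some position $q\ge\zeta m$. Taking $\theta=0$ in~\eqref{eq:cc} gives $\rho\ge(1-\epsilon)(1-e^{-\zeta K})\ge1-2\epsilon$. We then apply Theorem~\ref{thm:alg}.

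If the family is steep, there is a constant $B$ such that $\sum_{u<t}f(u)\le\epsilon f(t)+B$ for all $t$. Let $A(W)$ be the average, over the agents, of the total score given to all members of $W$. Then
\[
\sat(W)\le A(W)\le(1+\epsilon)\,\sat(W)+B .
\]
The $K$ alternatives with the highest total scores maximize $A$, so their satisfaction is at least $(\OPT-B)/(1+\epsilon)$. For large $m$ we have $\OPT\ge f(m-1)/m\ge B/\epsilon$, and the ratio is at least $1-2\epsilon$.
\end{proof}

\section{Summary}

For flat-topped scoring functions and admissible committee sizes, and assuming $\np\not\subseteq\bpp$, we have determined the approximation threshold of the Chamberlin--Courant rule and of every OWA rule with a fixed number of nonincreasing weights. One concave relaxation attains all these thresholds, as well as the optimal additive error for $s$-Borda.

Table~\ref{tab:examples} evaluates~\eqref{eq:cc} for three families. In its rows, the weights $\Delta_i/\alpha(1)$ at the points $y_i$ converge, respectively, to a point mass at $\lambda$, the uniform distribution on $[0,\lambda]$, and the exponential distribution with mean $\lambda$. In the last row the optimal $\theta$ is $\min(1,1/\lambda)$. For $\lambda=2$ the threshold is about $0.697$, whereas $\theta=1$ gives $0.632$ and $\theta=0$ gives $0.667$.

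\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|l|}
\hline
Scoring function ($t=\lceil\lambda m/K\rceil$) & Limit of the threshold\\
\hline
$t$-approval & $1-e^{-\max(1,\lambda)}$\\
$\alpha(i)=(t+1-i)_+$ & $\sup_{0\le\theta<1}\Bigl(1-e^{-\theta}\,\frac{1-e^{-(1-\theta)\lambda}}{(1-\theta)\lambda}\Bigr)$\\
$\alpha(i)=(1-1/t)^i-(1-1/t)^m$ & $1-1/e$ if $\lambda\le1$; \ $1-e^{-1/\lambda}/\lambda$ otherwise\\
\hline
\end{tabular}
\caption{Thresholds of the Chamberlin--Courant rule for constant $\lambda>0$ and admissible $K$.}
\label{tab:examples}
\end{table}

Several questions remain open. For normal scoring functions without a flat top we have characterized, under almost-everywhere Gap-ETH, when a PTAS exists, but we have not found the optimal ratios. Exponential Borda scores are the natural first case. Our tight lower bounds also leave out committees of size $m^{o(1)}$ and OWA vectors whose length grows with $K$. Does the same formula give the threshold in these settings?

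\end{document}
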